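\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}_H}

\title{A short proof of the contrast robustness of the AGKS preconditioner
for cell-centered finite volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cell-centered finite volume matrix of a diffusion equation
whose coefficient equals $m$ on an interior island and $1$ elsewhere.
Aksoylu and Yeter showed that, on a fixed mesh and for large $m$, the
preconditioner of Aksoylu, Graham, Klie, and Scheichl with exact block
solves brings every eigenvalue within $cm^{-1/2}$ of $1$. We give a short,
self-contained proof of this theorem. The energies of the matrix and of the
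inverse preconditioner differ by two explicit interface terms, which we
bound by the Cauchy--Schwarz inequality. No perturbation expansion is
needed, the constant is explicit, and the bound holds for every $m>0$.

The same identity shows that the theorem is sharp. For a planar island of
$n\times n$ square cells and $m\ge n\ge2$, both extreme eigenvalues are at
a distance of exact order $(n/m)^{1/2}$ from $1$.
\end{abstract}

\section{Introduction}

A symmetric preconditioner replaces the energy of a discrete problem by
another energy, and its quality is decided by the ratio of the two. When
both energies can be written down, it is natural to subtract them. We do
this for the high-contrast preconditioner $B_{AGKS}$.

Aksoylu, Graham, Klie, and Scheichl~\cite{AGKS} constructed $B_{AGKS}$ for
linear finite elements (FE) by singular perturbation analysis in the
contrast $m$. Aksoylu and Yeter~\cite{AY} carried it over to the
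cell-centered finite volume (FV) matrix $K(m)$, every block of which varies
with $m$. Their main theorem~\cite[Theorem~1]{AY} states that, for an
interior island on a fixed mesh and for large $m$, the spectrum of
$B_{AGKS}(m)K(m)$ lies in $[1-cm^{-1/2},1+cm^{-1/2}]$. The construction was
later applied to the plate equation~\cite{AYplate} and to the Stokes
equation~\cite{AU}.

The existing proof has two stages. First, the Neumann matrix of the island
is diagonalized, and a block inversion gives expansions of the inverse
$K_{HH}(m)^{-1}$ of the island block, of the Schur complement, and of the
elimination factor~\cite[Lemma~3]{AY}. For the second stage, \cite{AY}
refers to a modification of the FE argument in~\cite{AGKS}. That stage is
written out for the plate equation in
\cite[Lemma~5.1 and Theorem~5.1]{AYplate}. It expands $K_{HH}(m)^{-1/2}$ by
perturbation of eigenvalues and eigenvectors, factors the preconditioner
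through matrix square roots, and estimates the remaining block.

Our purpose is to replace both stages by a direct calculation. The limiting
elimination factor in $B_{AGKS}$ simply averages over the interface. This
gives a closed formula for the energy of $B_{AGKS}^{-1}$, and the theorem
follows by expanding one square. The proof uses no spectral decomposition
of a block, no expansion of an inverse, no matrix square root, and no
result from the papers above.

The tools are classical. The preconditioner and the role of constants on
the island are due to~\cite{AGKS,AY}, and the cancellation against constants
that we use appears in matrix form in the earlier proof; see
\cite[proof of Theorem~5.1]{AYplate}. Bounding a cross term by the diagonal
energies is the method of the strengthened Cauchy--Schwarz inequality; see
Axelsson and Gustafsson~\cite{AG} and Eijkhout and Vassilevski~\cite{EV}.
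Removing a constant on a floating subdomain before applying a Poincar\'e
inequality is standard in domain decomposition, as in Mandel~\cite{Mandel}.
Recently, Liang, Ma, Wu, and Xu~\cite{LMWX} used interface averages in this
way for a different, Dirichlet--Neumann, FE preconditioner whose condition
number also tends to $1$ when the jumps are resolved by the coarse mesh.
Proving a discrete Poincar\'e inequality along paths is familiar from
Diaconis and Stroock~\cite{DS}. Our contribution is the exact identity
\eqref{eq:difference} and the two-sided estimates drawn from it.

Sections~\ref{sec:problem} and~\ref{sec:fv} recall the problem and its
discretization. Section~\ref{sec:main} contains the whole proof of the
theorem. Section~\ref{sec:sharp}, on which that proof does not depend,
establishes sharpness for a square island.

\section{The model problem and the block system}\label{sec:problem}

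Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded domain partitioned by
a fixed uniform Cartesian mesh. The equation is
\[
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega,\qquad
\alpha=\begin{cases} m&\text{in }\Omega_H,\\ 1&\text{in }\Omega_L.\end{cases}
\]
As in~\cite{AY}, the island $\Omega_H$ is a union of cells that is connected
through faces and has no face on $\partial\Omega$. Its shape is otherwise
arbitrary, and $\Omega_L$ consists of the remaining cells. Several islands
are treated in Remark~\ref{rem:islands}. There is one unknown $x_p$ for each
cell $p$, and we group the unknowns by region:
\[
x=\begin{bmatrix}x_H\\ x_L\end{bmatrix},\qquad
K(m)=\begin{bmatrix}K_{HH}(m)&K_{HL}(m)\\ K_{LH}(m)&K_{LL}(m)\end{bmatrix}.
\]
We write $n_H$ for the number of island cells, $\one$ for the vector of ones
on them, and $e_H:=n_H^{-1/2}\one$.

\section{The finite volume discretization in energy form}\label{sec:fv}

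In the FV scheme, the face between adjacent cells $p$ and $q$ contributes
$t_{pq}(x_p-x_q)^2$ times the harmonic mean of their coefficients to
$x^TK(m)x$. Here $t_{pq}>0$ is the measure of the face divided by the
distance between the cell centers. The harmonic mean is $m$ inside
$\Omega_H$, is $1$ inside $\Omega_L$, and is
\[
h_m:=\frac{2m}{m+1}
\]
across the interface. A face of a cell $q$ on $\partial\Omega$ contributes a
fixed positive multiple of $x_q^2$. For square cells in the plane,
$t_{pq}=1$ and this multiple is $2$.

Let $\Gamma$ be the set of interface faces $pq$, with $p$ in $\Omega_H$ and
$q$ in $\Omega_L$. The inner and outer \emph{traces} of $x$ are the
functions $a_{pq}:=x_p$ and $b_{pq}:=x_q$ on $\Gamma$. For functions on
$\Gamma$ we use the notation
\[
\langle a,b\rangle:=\sum_{pq\in\Gamma}t_{pq}\,a_{pq}b_{pq},\qquad
\|a\|^2:=\langle a,a\rangle,\qquad
\omega:=\|1\|^2,\qquad
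\bar a:=\omega^{-1}\langle 1,a\rangle .
\]
Summing over all faces gives
\begin{equation}\label{eq:K}
x^TK(m)x=mE_H(x_H)+E_L(x_L)+h_m\|a-b\|^2 .
\end{equation}
Here $E_H$ is the sum of $t_{pq}(x_p-x_q)^2$ over the faces inside the
island, and $E_L$ collects the faces inside $\Omega_L$ and on
$\partial\Omega$. Both forms are nonnegative and independent of $m$. A
vector of zero energy is constant and vanishes next to $\partial\Omega$, so
$K(m)$ is symmetric positive definite (SPD) for all $m>0$.

\section{Energy analysis on the interface}\label{sec:main}

\subsection{Preliminaries on the blocks and the traces}

The blocks of $K(m)$ can be read from \eqref{eq:K}:
\begin{equation}\label{eq:blocks}
\begin{aligned}
x_H^TK_{HH}(m)x_H&=mE_H(x_H)+h_m\|a\|^2,\\
x_H^TK_{HL}(m)x_L&=-h_m\langle a,b\rangle,\\
x_L^TK_{LL}(m)x_L&=E_L(x_L)+h_m\|b\|^2.
\end{aligned}
\end{equation}
The limits $K_{HL}^\infty$, $K_{LH}^\infty$, and $K_{LL}^\infty$ as
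$m\to\infty$ are obtained by replacing $h_m$ with $2$.

We need one inequality. There is a constant $\tau\ge0$, independent of $m$,
such that
\begin{equation}\label{eq:trace}
\|a-\bar a\|^2\le\tau\,E_H(x_H)\qquad\text{for all }x_H .
\end{equation}
To see this, fix an island cell $o$ and join every island cell $p$ to it by
a simple path in the island. Let $r$ be the largest sum of the reciprocal
face weights along one of these paths. The Cauchy--Schwarz inequality along
the path gives $(x_p-x_o)^2\le rE_H(x_H)$. Since $\bar a$ is the constant
nearest to $a$, we get
$\|a-\bar a\|^2\le\|a-x_o\|^2\le\omega rE_H(x_H)$. Thus $\tau=\omega r$ is
admissible.

\subsection{The preconditioner and its spectrum}

Following~\cite{AY}, set $\eta:=\lim_{m\to\infty}e_H^TK_{HH}(m)e_H$ and
\[
Q:=K_{LH}^\infty\,e_H\eta^{-1}e_H^T,\qquad
S^\infty:=K_{LL}^\infty-K_{LH}^\infty\,e_H\eta^{-1}e_H^T\,K_{HL}^\infty .
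\]
The preconditioner is
\begin{equation}\label{eq:B}
B=B_{AGKS}(m):=
\begin{bmatrix}I&-Q^T\\0&I\end{bmatrix}
\begin{bmatrix}K_{HH}(m)^{-1}&0\\0&(S^\infty)^{-1}\end{bmatrix}
\begin{bmatrix}I&0\\-Q&I\end{bmatrix}.
\end{equation}
The next lemma shows that $B^{-1}$ has the same energy as $K(m)$, except
that the two sides of the interface are coupled to the average $\bar b$
instead of to each other.

\begin{lemma}\label{lem:energy}
For every $m>0$, the matrix $B$ is well defined and SPD, and
\begin{equation}\label{eq:Binv}
x^TB^{-1}x=mE_H(x_H)+E_L(x_L)+h_m\|a-\bar b\|^2+2\|b-\bar b\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Taking $x_H=\one$ in \eqref{eq:blocks} gives $\eta=2\omega/n_H$ and
$\one^TK_{HL}^\infty x_L=-2\omega\bar b$. Hence
$e_H\eta^{-1}e_H^T=(2\omega)^{-1}\one\one^T$, so that
$Q^Tx_L=-\bar b\,\one$ and
\[
x_L^TS^\infty x_L=E_L(x_L)+2\|b\|^2-2\omega\bar b^{\,2}
=E_L(x_L)+2\|b-\bar b\|^2 .
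\]
By \eqref{eq:K}, this is at least the $K(1)$-energy of the vector
$(\bar b\,\one,x_L)$. Therefore $S^\infty$ is SPD, and so is $B$. Inverting
the three factors in \eqref{eq:B} gives
\[
x^TB^{-1}x=y^TK_{HH}(m)y+x_L^TS^\infty x_L,\qquad
y:=x_H+Q^Tx_L=x_H-\bar b\,\one .
\]
Since $E_H(y)=E_H(x_H)$ and $y$ has trace $a-\bar b$, this is
\eqref{eq:Binv}.
\end{proof}

We now prove \cite[Theorem~1]{AY}. As usual, $\sigma$ denotes the spectrum
and $\kappa=\lambda_{\max}/\lambda_{\min}$ the spectral condition number.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:problem}, let $\tau$ satisfy
\eqref{eq:trace} and put $c:=\sqrt{2\tau}+\frac12$, which is independent of
$m$. Then, for every $m>0$,
\[
\sigma\bigl(B_{AGKS}(m)K(m)\bigr)\subset[\,1-cm^{-1/2},\ 1+cm^{-1/2}\,].
\]
Consequently, $\kappa\bigl(B_{AGKS}(m)K(m)\bigr)=1+\cO(m^{-1/2})$ as
$m\to\infty$.
\end{theorem}

\begin{proof}
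Put $w:=b-\bar b$. Subtract \eqref{eq:K} from \eqref{eq:Binv} and expand
$\|a-b\|^2=\|(a-\bar b)-w\|^2$. Since $w$ is orthogonal to constants,
$\langle a-\bar b,w\rangle=\langle a-\bar a,w\rangle$, and we obtain
\begin{equation}\label{eq:difference}
x^T\bigl(B^{-1}-K(m)\bigr)x
=2h_m\langle a-\bar a,w\rangle+(2-h_m)\|w\|^2 .
\end{equation}
We have $0<h_m<2$ and $2-h_m=2/(m+1)\le m^{-1/2}$. Hence
\begin{align*}
\bigl|x^T\bigl(B^{-1}-K(m)\bigr)x\bigr|
&\le 4\sqrt{\tau E_H(x_H)}\,\|w\|+m^{-1/2}\|w\|^2\\
&\le cm^{-1/2}\bigl(mE_H(x_H)+2\|w\|^2\bigr)\\
&\le cm^{-1/2}\,x^TB^{-1}x .
\end{align*}
The first step uses the Cauchy--Schwarz inequality and \eqref{eq:trace}, the
second the arithmetic--geometric mean inequality, and the third
\eqref{eq:Binv}.

As $B$ and $K(m)$ are SPD, the eigenvalues of $BK(m)$ are real and positive.
If $BK(m)x=\lambda x$ with $x\ne0$ real, the left side above equals
$|1-\lambda|\,x^TB^{-1}x$. Thus $|1-\lambda|\le cm^{-1/2}$. For $m\ge4c^2$
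it follows that
$1\le\kappa\le(1+cm^{-1/2})/(1-cm^{-1/2})\le1+4cm^{-1/2}$.
\end{proof}

\begin{remark}\label{rem:islands}
Suppose that $\Omega_H$ consists of several interior islands, all with
coefficient $m$. Then $e_H$ has one normalized indicator column per island,
and $\eta$ is a diagonal matrix. Every face of $\Gamma$ belongs to exactly
one island, so we let the bar denote the average over the faces of each
island separately. The computations leading to \eqref{eq:Binv} and
\eqref{eq:difference} apply island by island, and \eqref{eq:trace} holds
with the largest of the constants of the individual islands.
Theorem~\ref{th:main} follows with that $\tau$.
\end{remark}

\begin{remark}
Our $\eta$ is the one defined by equations (34), (35), and (37) of~\cite{AY}
and used in the proof of Lemma~3 there. In the closed formula (36)
of~\cite{AY}, a corner cell should be counted twice, because it has two
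interface faces.
\end{remark}

\section{Sharpness with respect to the contrast and the mesh size}
\label{sec:sharp}

Because \eqref{eq:difference} is an identity, it also gives lower bounds. We
work them out for a square island, the shape used in the experiments
of~\cite{AY}.

\begin{proposition}\label{prop:sharp}
Let $d=2$, let the cells be squares, and let $\Omega_H$ be an interior block
of $n\times n$ cells. If $m\ge n\ge2$, then the extreme eigenvalues of
$B_{AGKS}(m)K(m)$ satisfy
\[
\frac{s}{12}\le1-\lambda_{\min}\le4s,\qquad
\frac{s}{12}\le\lambda_{\max}-1\le4s,\qquad s:=\sqrt{n/m}.
\]
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Since $\sqrt{8n}+\frac12\le4\sqrt n$, it suffices by
Theorem~\ref{th:main} to prove \eqref{eq:trace} with $\tau=4n$. Subtracting
a constant from $x_H$, we may assume $\bar a=0$. Let $\Gamma_1$ and
$\Gamma_2$ be the sets of $2n$ faces at the ends of the rows and of the
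columns of the block, respectively. Let $R_i$ and $C_j$ be the parts of
$E_H(x_H)$ that come from neighbors within row $i$ and within column $j$. If
$\varphi\in\Gamma_1$ ends row $i$ and $\psi\in\Gamma_2$ ends column $j$, the
path along that row and column gives
$(a_\varphi-a_\psi)^2\le2n(R_i+C_j)$. Each row and each column occurs in
$4n$ pairs $(\varphi,\psi)$, so summation yields
\[
2n\|a\|^2-2\Bigl(\sum_{\varphi\in\Gamma_1}a_\varphi\Bigr)
\Bigl(\sum_{\psi\in\Gamma_2}a_\psi\Bigr)\le8n^2E_H(x_H).
\]
The two sums add up to zero, so their product is nonpositive. Hence
$\|a\|^2\le4nE_H(x_H)$.

\emph{Lower bounds.} Let $z$ equal $j-(n+1)/2$ on column $j$ of the block,
and let $\zeta$ be its trace. Then $\bar\zeta=0$, $E_H(z)=n(n-1)$, and
\[
\|\zeta\|^2=\frac{n(n-1)^2}{2}+\frac{n(n^2-1)}{6}
=\frac{2n-1}{3}\,E_H(z)\ge\frac n2\,E_H(z).
\]
An outer cell shares at most one face with the block. We can therefore
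choose $x_L$ with trace $b=\zeta$ that vanishes on the cells not adjacent to
the block. Each adjacent cell has three other faces, and
$(x_p-x_q)^2\le2x_p^2+2x_q^2$, so $E_L(x_L)\le6\|\zeta\|^2$. Take
$x_H=\pm sz$. Since $s\le1$, \eqref{eq:Binv} and \eqref{eq:difference} give
\[
x^TB^{-1}x\le(2+6+2+2)\|\zeta\|^2,\qquad
x^T\bigl(B^{-1}-K(m)\bigr)x=(\pm2h_ms+2-h_m)\|\zeta\|^2 .
\]
As $h_m\ge1$ and $0<2-h_m\le s$, the Rayleigh quotient
$x^TK(m)x/x^TB^{-1}x$ is at most $1-s/12$ for the upper sign and at least
$1+s/12$ for the lower sign.
\end{proof}

\begin{remark}
Thus the exponent $1/2$ in Theorem~\ref{th:main} cannot be improved in
general. For a square island the best constant $c$ grows like $\sqrt n$
under refinement. This is consistent with \cite[Theorem~1]{AY}, which
asserts only that $c$ is independent of $m$.
\end{remark}

\end{document}
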